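# An almost everywhere convergent hybrid projection method with martingale bounds for solving split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection methods turn weak convergence into norm convergence. This paper shows that they can also be made to converge pointwise. We consider a solvable split common fixed point problem in a closed subspace of a real $L^2$ space, for demicontractive mappings whose displacements are closed at $0$. We give an explicit inertial algorithm, based on two half-spaces, whose iterates converge to a solution almost everywhere and in norm. They satisfy Doob's maximal inequality, with a constant that can be taken arbitrarily close to $2$, and Lépingle's $r$-variation inequality for every $r>2$. More generally, for every nonnegative convex path functional that does not increase when terms are deleted, the infimum of the constants attainable by convergent deterministic algorithms equals the best constant for $L^2$ martingales. The limit need not be the solution nearest to the initial point, and this is unavoidable: every deterministic algorithm that always converges in norm to the nearest solution diverges almost everywhere on some split feasibility problem in $L^2[0,1]$.

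**KEYWORDS** almost everywhere convergence, demicontractive mapping, hybrid projection method, martingale inequality, split common fixed point problem

**MSC CLASSIFICATION** 47H09; 47J25; 60G42; 65K15

## 1 | INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and write $F(K)$ for the set of fixed points of $K:\mathcal H\to\mathcal H$. The mapping $K$ is demicontractive with coefficient $\eta\in(-\infty,1)$ if $F(K)\ne\emptyset$ and

$$\langle z-p,z-Kz\rangle\ge\frac{1-\eta}{2}\|z-Kz\|^2,\quad\forall z\in\mathcal H,\ p\in F(K).\tag{1}$$

The set $F(K)$ is then closed and convex. Given such mappings $K$ on $\mathcal H_1$ and $S$ on $\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split common fixed point problem [1] asks for a point of

$$\Omega=\{z\in F(K):Az\in F(S)\}.\tag{2}$$

When $K$ and $S$ are metric projections, this is the split feasibility problem [2].

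The basic iterations for (2), such as that of Wang [3], are guaranteed to converge weakly. Norm convergence can fail for alternating projections [4] and for Cesàro means of firmly nonexpansive iterates [5]. The hybrid projection method of Haugazeau [6], developed by Bauschke and Combettes [7] and Nakajo and Takahashi [8], repairs this. From a half-space $C_n\supset\Omega$, it computes

$$Q_n=\{u:\langle z_n-z_1,z_n-u\rangle\le0\},\qquad z_{n+1}=P_{C_n\cap Q_n}z_1.\tag{3}$$

Zhou, Tan and Li [9] constructed $C_n$ for problem (2) from an inertial point and a self-adaptive step. Assuming demiclosedness, they proved that $z_n\to P_\Omega z_1$ in norm, and they tested their algorithm in $L^2[0,2\pi]$. Related work removes demiclosedness by retaining all earlier half-spaces [10], or obtains rates in norm under error bounds [11, 12].

When the unknown is a signal or an image, norm convergence leaves a basic question open: do the computed *values* $z_n(\xi)$ settle down? The classical pointwise theorems for iterates concern positive linear operators [13, 14], and they fail for general linear contractions of $L^2$ [15]. Inequality (1) carries no pointwise information at all. To our knowledge, no algorithm was known to converge almost everywhere for general problems (2), even for metric projections.

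We answer this question for a closed subspace $\mathcal H_1$ of a real $L^2$ space. We assume that $\Omega\ne\emptyset$ and that $I-K$ and $I-S$ are closed at $0$, which is weaker than either continuity or demiclosedness.

- An explicit modification of (3) converges to a solution almost everywhere and in norm, with maximal and variational inequalities (Theorem 1).
- Every $L^2$ martingale inequality for a path functional in the sense of Definition 2 can be enforced by a method with two half-spaces, with arbitrarily small loss in the constant (Theorem 2). This general method is not explicit. No weakly convergent deterministic algorithm improves on the martingale constant (Theorem 4).
- A modification is necessary. Deterministic algorithms that always converge in norm to the nearest solution, including that of [9], can diverge almost everywhere. So can all weakly convergent deterministic algorithms that only form linear combinations of the vectors they receive (Theorem 3).

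Several ingredients are borrowed. The auxiliary functions in our algorithm are play operators from the theory of hysteresis [16], and Lemma 2 adapts their energy identity to a threshold proportional to the running maximum. Its use is modeled on pathwise proofs of Doob's inequality [17]. Estimating variation by sorting increments according to size is standard [18]. Theorem 2 adapts Burkholder's method [19], which Foster, Rakhlin and Sridharan [20] used to derive online learning algorithms from martingale inequalities. Choosing points successively in convex sets is also the subject of convex body chasing [21], where movement is measured in norm.

## 2 | PRELIMINARIES

Throughout, $(X,\nu)$ is a $\sigma$-finite measure space and $L^2=L^2(X,\nu)$ is real. Absolute values, maxima and medians of functions are taken pointwise. We write $d(z,C)$ for the distance from $z$ to $C$. The $r$-variation of a finite or infinite real sequence is

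$$V_r(t_1,t_2,\dots)=\sup_{n_0<\dots<n_m}\Big(\sum_{k=1}^m|t_{n_k}-t_{n_{k-1}}|^r\Big)^{1/r}.$$

A sequence of finite $r$-variation is Cauchy. A martingale is called *simple* if it has finite length and is defined on a finite probability space.

**Definition 1.** The mapping $I-K$ is *closed at $0$* if $z_n\to z$ and $(I-K)z_n\to0$, both in norm, imply $z\in F(K)$.

**Definition 2.** A *path functional* is a map $\Phi$ from finite real sequences to $[0,\infty)$ that is convex on each $\mathbb R^n$ and does not increase when a term is deleted. Its *martingale constant* $\kappa(\Phi)$ is the least $\kappa\ge0$ such that

$$\mathbb E\,\Phi(0,M_2,\dots,M_N)\le\kappa\,\mathbb EM_N^2$$

for all simple real martingales $(M_2,\dots,M_N)$ of arbitrary mean. If there is no such number, then $\kappa(\Phi)=\infty$.

**Lemma 1.** *The following results are known.*

(i) *(Doob; see [19].) The functional $\max_kt_k^2$ has martingale constant $4$.*

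(ii) *(Lépingle [22]; Qian [23].) We have $\kappa(V_r^2)<\infty$ for $r>2$, and $\kappa(V_2^2)=\infty$.*

(iii) *(Menshov [24].) There are an orthonormal sequence $\{\phi_i\}$ in $L^2[0,1]$ and $\{c_i\}\in\ell^2$ such that $\sum c_i\phi_i$ diverges almost everywhere.*

(iv) *(Fan [25].) Let $Z$ be a nonempty subset of a Hausdorff topological vector space, and let $\Gamma(v)$ be compact for each $v\in Z$. If $\operatorname{conv}\{v_1,\dots,v_k\}\subset\bigcup_i\Gamma(v_i)$ for all $v_1,\dots,v_k\in Z$, then $\bigcap_{v\in Z}\Gamma(v)\ne\emptyset$.*

(v) *(Lyapunov; see [26].) Given finitely many integrable functions on a set $P\subset[0,1]$ of positive measure, one can split $P$ into finitely many parts of prescribed positive proportions so that each function has the same average on every part as on $P$.*

The next lemma concerns real numbers and will be applied at each point of $X$.

**Lemma 2.** *Let $0\le\rho\le1/2$, $|x|\le s$ and $|x-y|\le\rho s$. Put $W(x,y)=xy-y^2/2$ and*

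$$\bar s(t)=\max\{s,|t|\},\qquad Y(t)=\operatorname{med}\{t-\rho\bar s(t),\ y,\ t+\rho\bar s(t)\},$$

$$D(a)=W(a,Y(a))-W(x,y)-\int_x^aY(t)\,dt.$$

(i) *$Y$ is nondecreasing and $3/2$-Lipschitz, $Y(x)=y$, and $|t-Y(t)|\le\rho\bar s(t)$.*

(ii) *$D(a)\ge\rho s|Y(a)-y|$ for all $a\in\mathbb R$.*

(iii) *If $\rho=1/2$ and $|y|\le s/2$, then $|Y(a)|\le\bar s(a)/2$ and $D(a)\ge(\bar s(a)^2-s^2)/8$.*

*Proof.* The functions $t\pm\rho\bar s(t)$ are nondecreasing and $3/2$-Lipschitz, and $y$ lies between their values at $x$. This gives (i).

By a change of signs, we may assume $a\ge x$. For $t\ge x$, we have $Y(t)=\max\{y,t-\rho\bar s(t)\}$. Hence $(t-Y)Y'=\rho\bar sY'$ almost everywhere on $[x,a]$. Since $\frac d{dt}W(t,Y(t))=Y+(t-Y)Y'$, we obtain

$$D(a)=\int_x^a\rho\,\bar s(t)Y'(t)\,dt,$$

and (ii) follows.

Under the assumptions of (iii), the formula for $Y$ gives $-s/2\le Y(a)\le\bar s(a)/2$, and $Y(t)=t/2$ for $t\ge s$. If $a>s$, then $D(a)\ge\int_s^a(t/4)\,dt=(a^2-s^2)/8$. If $a\le s$, then $\bar s(a)=s$ and the estimate follows from (ii). □

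## 3 | MAIN RESULTS

Let $\mathcal H_1$ be a closed subspace of $L^2$, let $\mathcal H_2$ be a real Hilbert space, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Let $K$ and $S$ be demicontractive on these spaces, with coefficients $\eta_1$ and $\eta_2$. Starting from $z_0=z_1\in\mathcal H_1$, define the first half-space by

$$\begin{cases}w_n=z_n+\vartheta_n(z_n-z_{n-1}),\\ g_n=(I-K)w_n+A^*(I-S)Aw_n,\\ \gamma_n=\frac{1-\eta_1}2\|(I-K)w_n\|^2+\frac{1-\eta_2}2\|(I-S)Aw_n\|^2,\\ C_n=\{u\in\mathcal H_1:\langle g_n,w_n-u\rangle\ge\gamma_n\}.\end{cases}\tag{4}$$

This is the limiting form of the half-space in [9] as the step size tends to zero. It does not involve $\|A\|$.

The essential change concerns (3). Fix $\pi_0,\pi_1>0$ with $\pi_0+\pi_1<1$, and set

$$\pi_j=\frac{2(1-\pi_0-\pi_1)}{j(j+1)}\quad(j\ge2),\qquad \rho_{j,n}=\begin{cases}2^{-j},&j\ge1\text{ and }n\ge4^{j-1},\\0,&\text{otherwise}.\end{cases}$$

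Then $\sum_{j\ge0}\pi_j=1$. Write $x_n=z_n-z_1$ and $s_n=\max_{k\le n}|x_k|$. The algorithm keeps auxiliary functions $y_n^j\in L^2$ for $j\ge0$, with $y_1^j=0$. For real $t$, define the following functions on $X$:

$$Y_n^j(t)=\operatorname{med}\big\{t-\rho_{j,n}\max\{s_n,|t|\},\ y_n^j,\ t+\rho_{j,n}\max\{s_n,|t|\}\big\},\qquad H_n(t)=\sum_{j\ge0}\pi_jY_n^j(t).$$

Set

$$h_n=\sum_{j\ge0}\pi_jy_n^j,\qquad G_n(u)=\int_X\int_{x_n}^{u-z_1}H_n(t)\,dt\,d\nu.$$

The iteration is completed by

$$\begin{cases}Q_n=\{u\in\mathcal H_1:\langle h_n,z_n-u\rangle\le0\},\\ z_{n+1}=\operatorname{argmin}\{G_n(u):u\in C_n\cap Q_n\},\\ y_{n+1}^j=Y_n^j(x_{n+1}),\quad j\ge0,\ n\ge1.\end{cases}\tag{5}$$

In the limiting case $\pi_0=1$, rule (5) reduces to (3).

**Theorem 1.** *Assume the following conditions.*

*(C1) $\Omega\ne\emptyset$, and $I-K$ and $I-S$ are closed at $0$.*

*(C2) $\bar\vartheta=\sup_n|\vartheta_n|<\infty$.*

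*Then the sequence $\{z_n\}$ generated by (4)–(5) is well defined and converges almost everywhere and in norm to a point $z^*\in\Omega$. With $R=d(z_1,\Omega)$, we have*

$$\Big\|\sup_n|z_n-z_1|\Big\|\le\frac{2R}{\sqrt{\pi_1}},\tag{6}$$

$$\|V_r(z_1,z_2,\dots)\|\le c_rR,\quad\forall r>2,\tag{7}$$

$$\|z^*-P_\Omega z_1\|\le\frac{1-\pi_0}{\sqrt{\pi_1}}R,\tag{8}$$

*where $c_r$ depends only on $r$, $\pi_0$ and $\pi_1$.*

*Proof.*

**Step 1.** We show that the algorithm is well defined and that $\Omega\subset C_n\cap Q_n$.

Adding inequality (1) for $K$ and for $S$ gives $\Omega\subset C_n$. We prove by induction that $\Omega\subset Q_n$ and

$$|x_n-y_n^j|\le\rho_{j,n}s_n\quad(j\ge0),\qquad|y_n^1|\le s_n/2.\tag{9}$$

These statements hold for $n=1$. Suppose that they hold for $n$. By Lemma 2(i), $H_n$ is $3/2$-Lipschitz in $t$ and $H_n(x_n)=h_n\in L^2$. Since $Y_n^0(t)=t$, the function $H_n(t)-\pi_0t$ is nondecreasing. Therefore $G_n$ is finite, differentiable and $\pi_0$-strongly convex on $L^2$, with $\nabla G_n(u)=H_n(u-z_1)$.

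It follows that $G_n$ has a unique minimizer $z_{n+1}$ on the nonempty closed convex set $C_n\cap Q_n$. As $\nabla G_n(z_{n+1})=h_{n+1}$, the optimality condition says exactly that $C_n\cap Q_n\subset Q_{n+1}$. Finally, (9) for $n+1$ follows from Lemma 2(i) and (iii), because $\rho_{j,n}\le\rho_{j,n+1}$ and $\rho_{1,n}=1/2$.

**Step 2.** We prove an energy estimate and (6).

Let $D_n^j\ge0$ be the function $D(x_{n+1})$ of Lemma 2 for the data $(\rho_{j,n},x_n,s_n,y_n^j)$. Put

$$\mathcal W_n=\sum_j\pi_j\int_XW(x_n,y_n^j)\,d\nu=\langle h_n,x_n\rangle-\frac12\sum_j\pi_j\|y_n^j\|^2.$$

The definition of $D_n^j$ gives

$$G_n(z_{n+1})+\sum_j\pi_j\int_XD_n^j\,d\nu=\mathcal W_{n+1}-\mathcal W_n.\tag{10}$$

Since $G_n(z_n)=0$ and $z_{n+1}\in Q_n$, strong convexity yields

$$G_n(z_{n+1})\ge\langle h_n,z_{n+1}-z_n\rangle+\frac{\pi_0}2\|z_{n+1}-z_n\|^2\ge\frac{\pi_0}2\|z_{n+1}-z_n\|^2.$$

Let $\hat z=P_\Omega z_1$. From $\hat z\in Q_n$, we get $\langle h_n,x_n\rangle\le\langle h_n,\hat z-z_1\rangle$. Hence

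$$\mathcal W_n\le\sum_j\pi_j\Big(\langle y_n^j,\hat z-z_1\rangle-\frac12\|y_n^j\|^2\Big)\le\frac{R^2}2.$$

Define $\Delta=\sum_j\pi_j\sum_nD_n^j$. Summing (10) and using $\mathcal W_1=0$, we obtain

$$\frac{\pi_0}2\sum_n\|z_{n+1}-z_n\|^2+\int_X\Delta\,d\nu\le\frac{R^2}2.\tag{11}$$

Let $s=\sup_ns_n$. Lemma 2(iii) gives $D_n^1\ge(s_{n+1}^2-s_n^2)/8$, so

$$s^2\le8\Delta/\pi_1.\tag{12}$$

Now (6) follows from (11).

**Step 3.** We prove (7) and the convergence of $\{z_n\}$.

Work at a point of $X$ where $\Delta<\infty$. Given $n_0<\dots<n_m$, put $d_k=|x_{n_k}-x_{n_{k-1}}|$ and $\sigma_k=s_{n_k}$. Then $d_k\le2\sigma_k$. Indices with $d_k=0$ may be ignored.

First consider the indices with $\sigma_k>2\sigma_{k-1}$. Along these indices, $\sigma_k$ at least doubles each time. Their contribution to $\sum d_k^2$ is thus at most $16s^2/3$, and their contribution to $\sum d_k^r$ is at most $(3s)^r$.

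Divide the remaining indices into classes $\mathcal I_j$, $j\ge1$, according to

$$2^{2-j}\sigma_k\le d_k<2^{3-j}\sigma_k.$$

Fewer than $4^{j-1}$ indices in $\mathcal I_j$ have $n_{k-1}<4^{j-1}$. They contribute at most $16s^2$ to $\sum d_k^2$. For any other $k\in\mathcal I_j$, (9) gives

$$|y_{n_k}^j-y_{n_{k-1}}^j|\ge d_k-2^{1-j}\sigma_k\ge d_k/2.$$

Using Lemma 2(ii) and $\sigma_{k-1}\ge\sigma_k/2$, we find

$$\sum_{n=n_{k-1}}^{n_k-1}D_n^j\ge2^{-j}\sigma_{k-1}\frac{d_k}2\ge\frac{d_k^2}{32}.$$

These ranges of summation are disjoint. Therefore $\sum_{k\in\mathcal I_j}d_k^2\le16s^2+32\Delta/\pi_j$, and

$$\sum_kd_k^r\le(3s)^r+\sum_{j\ge1}(2^{3-j}s)^{r-2}\Big(16s^2+\frac{32\Delta}{\pi_j}\Big).$$

The series converges because $r>2$ and $1/\pi_j=O(j^2)$. By (12), the right side is at most $c\Delta^{r/2}$, where $c$ depends only on $r,\pi_0,\pi_1$. Thus $V_r(z_1,z_2,\dots)^2\le c^{2/r}\Delta$, and (11) gives (7).

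In particular, $\{z_n\}$ converges almost everywhere. Since $|x_n|\le s\in L^2$, it also converges in norm, and its limit $z^*$ lies in $\mathcal H_1$.

**Step 4.** We show that $z^*\in\Omega$.

Put $\varepsilon_n=(\|(I-K)w_n\|^2+\|(I-S)Aw_n\|^2)^{1/2}$ and $\eta=\max\{\eta_1,\eta_2\}$. Then $\|g_n\|\le\sqrt{1+\|A\|^2}\,\varepsilon_n$ and $\gamma_n\ge(1-\eta)\varepsilon_n^2/2$. Since $z_{n+1}\in C_n$,

$$\varepsilon_n\le\Lambda\|w_n-z_{n+1}\|,\qquad\Lambda=\frac{2\sqrt{1+\|A\|^2}}{1-\eta}.\tag{13}$$

By (C2), $w_n\to z^*$, so $\varepsilon_n\to0$. Condition (C1) gives $z^*\in\Omega$.

**Step 5.** We prove (8).

The projection inequality $\langle\hat z-z_1,z^*-\hat z\rangle\ge0$ and the inclusion $\hat z\in Q_n$ imply

$$\|z^*-\hat z\|^2\le\lim_n\langle x_n,z_n-\hat z\rangle\le\limsup_n\langle x_n-h_n,z_n-\hat z\rangle.$$

By (9), $|x_n-h_n|\le(1-\pi_0)s/2$. Together with (6), this proves (8). □

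Steps 1–3 use no property of $C_n$ except that it is closed, convex and contains $\Omega$. We therefore have a pointwise counterpart of the weak-to-strong principle of [7].

**Corollary 1.** *Let $\Omega$ be any nonempty closed convex subset of $\mathcal H_1$. Let $C_n\supset\Omega$ be arbitrary closed convex subsets of $\mathcal H_1$, where $C_n$ may depend on $z_1,\dots,z_n$. Then (5) selects points $z_{n+1}\in C_n$ that satisfy (6) and (7) and converge almost everywhere and in norm.*

*Remark 1.*

(i) Taking $\pi_1$ near $1$ brings the constant in (6) arbitrarily close to $2$. Taking instead $\pi_0=1-2\delta$ and $\pi_1=\delta$ gives $\|z^*-P_\Omega z_1\|\le2\sqrt\delta R$.

(ii) If $\rho_{j,n}=0$, then $y_n^j=x_n$. Hence at most $1+\log_4n$ of the functions $y_n^j$ need to be stored.

(iii) When $\mathcal H_1=L^2$, the minimizer in (5) satisfies $H_n(x_{n+1})=\alpha h_n-\beta g_n$ with multipliers $\alpha,\beta\ge0$. The subproblem thus reduces to finding two scalars and inverting an increasing piecewise linear function pointwise.

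(iv) The order of the usual residual estimate is retained. By (11) and (13), $\min_{k\le n}\varepsilon_k\le\Lambda(1+\bar\vartheta)R/\sqrt{\pi_0n}$.

Estimates (6) and (7) have the form of the inequalities of Doob and Lépingle. The next theorem extends this correspondence to every path functional.

**Theorem 2.** *Let $\Phi$ be a path functional and let $\kappa(\Phi)<\kappa<\infty$. There is a deterministic rule, depending only on $\Phi$, $\kappa$ and $\mathcal H_1$, that starts from $Q_1=\mathcal H_1$ and, given $z_1,\dots,z_n$ and $C_n\cap Q_n$, selects a point $z_{n+1}\in C_n\cap Q_n$ and a set $Q_{n+1}$ that is a closed half-space or $\mathcal H_1$, with the following property. If $C_n$ is given by (4) and (C1)–(C2) hold, then $\{z_n\}$ converges almost everywhere and in norm to a point of $\Omega$, and*

$$\int_X\Phi(0,z_2-z_1,\dots,z_n-z_1)\,d\nu\le\kappa\,d(z_1,\Omega)^2,\quad\forall n\ge2.\tag{14}$$

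*Proof.*

**Step 1.** We associate an open convex set with each finite path.

By Lemma 1(ii), there is $\delta>0$ such that $\Psi=\Phi+\delta V_3^2$ satisfies $\kappa(\Psi)\le\kappa$. For $v_1,\dots,v_n\in\mathcal H_1$, put

$$J(v_1,\dots,v_n)=\int_X\Psi(v_1,\dots,v_n)\,d\nu\in[0,\infty].$$

This functional is convex, is lower semicontinuous by Fatou's lemma, and does not decrease when a term is appended.

For $\mathbf x=(x_1,\dots,x_n)$ with $x_1=0$, let $B(\mathbf x)$ be the set of means of those simple $\mathcal H_1$-valued martingales $(M_{n+1},\dots,M_N)$, $N>n$, for which

$$\mathbb EJ(\mathbf x,M_{n+1},\dots,M_N)>\kappa\,\mathbb E\|M_N\|^2.$$

These sets have five properties.

(a) For the one-term path $(0)$, the set $B(0)$ is empty. Indeed, the scalar martingale inequality for $\Psi$ can be applied at almost every point of $X$ and then integrated.

(b) $B(\mathbf x)$ is open and convex. Translating a martingale by a sufficiently small vector preserves the strict inequality, by lower semicontinuity. For convexity, give two martingales the same length by repeating a last term, and choose between them by an initial biased coin toss.

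(c) If $v\notin B(\mathbf x)$, then $J(\mathbf x)\le\kappa\|v\|^2$. This follows by considering the constant martingale $v$.

(d) If $v\in B(\mathbf x,v)$, then $v\in B(\mathbf x)$. Indeed, a martingale of mean $v$ remains a martingale when the constant $v$ is placed in front of it.

(e) For fixed $v$, the set $\{x:v\notin B(\mathbf x,x)\}$ is weakly compact. It is an intersection of sublevel sets of convex lower semicontinuous functions. It is bounded because (c) gives $\delta\|x\|^2\le J(\mathbf x,x)\le\kappa\|v\|^2$ on it.

**Step 2.** We show that if a nonempty closed convex set $Z$ misses $B(\mathbf x)$, then it misses $B(\mathbf x,x)$ for some $x\in Z$.

For $v\in Z$, the set $\Gamma(v)=\{x\in Z:v\notin B(\mathbf x,x)\}$ is weakly compact by (e). Suppose that a convex combination $x$ of $v_1,\dots,v_k\in Z$ lies in none of the sets $\Gamma(v_i)$. Then every $v_i$ lies in $B(\mathbf x,x)$, and so does $x$ by (b). By (d), $x\in Z\cap B(\mathbf x)$, a contradiction. Lemma 1(iv) now provides $x\in\bigcap_{v\in Z}\Gamma(v)$, as required.

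**Step 3.** We construct the rule.

Write $x_n=z_n-z_1$. Suppose that $\Omega\subset Q_n$ and that $Q_n-z_1$ misses $B(x_1,\dots,x_n)$. This holds for $n=1$ by (a). Apply Step 2 to $Z=(C_n\cap Q_n)-z_1$, and call the resulting point $x_{n+1}$.

By (b) and the separation theorem, there is a closed half-space $Q_{n+1}\supset C_n\cap Q_n$ such that $Q_{n+1}-z_1$ misses $B(x_1,\dots,x_{n+1})$. If the latter set is empty, take $Q_{n+1}=\mathcal H_1$ instead. Fixing these choices for all possible inputs defines the rule, and the induction continues.

Property (c) with $v=P_\Omega z_1-z_1$ gives $J(x_1,\dots,x_n)\le\kappa\,d(z_1,\Omega)^2$. This proves (14). By monotone convergence, it also gives $V_3(x_1,x_2,\dots)\in L^2$. This function dominates every $|x_n|$, so $\{z_n\}$ converges almost everywhere and in norm. Step 4 of the proof of Theorem 1 shows that the limit lies in $\Omega$. □

## 4 | EXAMPLES AND LOWER BOUNDS

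We first illustrate the results and then compare them with what other algorithms can achieve.

**Example 1.** Let $\nu$ be a probability measure, $\{\mathcal F_n\}$ a filtration, and $f\in\mathcal H_1=L^2$. Put $f_n=\mathbb E[f|\mathcal F_n]$. In Corollary 1, take $z_1=0$, $\Omega=\{f\}$ and $C_n=\{u:\mathbb E[u|\mathcal F_n]=f_n\}$.

Then $z_{n+1}=f_n$, by induction. Indeed, $H_n(f_n)$ is $\mathcal F_n$-measurable, so $f_n$ minimizes $G_n$ on $C_n$. Moreover, $f_n\in Q_n$ because $\langle h_n,f_n\rangle=\langle h_n,f\rangle$. Thus Corollary 1 contains the $L^2$ inequalities of Doob and Lépingle as special cases.

**Example 2.** For an open set $U\subset\mathbb R^d$, the map $z\mapsto(z,\partial_1z,\dots,\partial_dz)$ identifies $W^{1,2}(U)$ isometrically with a closed subspace of an $L^2$ space. For problems (2) posed in $W^{1,2}(U)$, Theorem 1 therefore gives almost everywhere convergence of both the iterates and their gradients.

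For the lower bounds, we use split feasibility problems of the form

$$\mathcal H_1=L^2[0,1],\quad\mathcal H_2=\mathcal H_1\times\mathbb R,\quad Az=(z,0),\quad K=I,\quad S=P_E,\tag{15}$$

where $E$ is closed and convex and $\Omega=\{z:(z,0)\in E\}\ne\emptyset$. These problems satisfy (C1) and the assumptions of [9].

A *deterministic algorithm* starts from $z_1=0$. At step $n$, it chooses a query $q_n=(\zeta_n,\tau_n)\in\mathcal H_2$, receives $P_Eq_n$, and outputs $z_{n+1}\in\mathcal H_1$. Queries and outputs may be arbitrary functions of the answers already received. The algorithms of Section 3 are of this kind. We speak of a *span algorithm* if $\zeta_n$ and $z_{n+1}$ always lie in the linear span of the $\mathcal H_1$-components of the answers already received.

**Lemma 3.** *Fix a deterministic algorithm and put $Z_0=\mathcal H_1$. Suppose that, after seeing $q_n$, we choose a nonempty closed convex set $Z_n\subset Z_{n-1}$ with $\zeta_n\notin Z_n$. The queries can be answered successively so that, whenever $\bigcap_nZ_n\ne\emptyset$, all answers come from one problem (15) with $\Omega=\bigcap_nZ_n$.*

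*Proof.* Put $E_0=\mathcal H_2$ and

$$E_n=E_{n-1}\cap\{(z,\tau):\tau\ge\delta_nd(z,Z_n)^2\},$$

and answer $q_n$ by $P_{E_n}q_n$. Assume inductively that all earlier answers lie in $E_{n-1}$ and have positive last coordinate. Choose $\delta_n\in(0,1]$ so small that they also lie in $E_n$.

Suppose that the new answer has the form $(z,0)$. Then $z\in Z_n$, so $(z+v,\|v\|^2)\in E_n$ for every $v\in\mathcal H_1$. The projection inequality gives

$$\langle\zeta_n-z,v\rangle+\tau_n\|v\|^2\le0,\quad\forall v\in\mathcal H_1.$$

This forces $\zeta_n=z\in Z_n$, a contradiction. Hence the induction continues.

The set $E=\bigcap_nE_n$ contains every answer, so $P_Eq_n=P_{E_n}q_n$. Finally, $(z,0)\in E$ exactly when $z\in\bigcap_nZ_n$. □

We apply Lemma 3 in stages. Fix a unit vector $e$ and a nondegenerate compact interval $I_0$. At step $n$, let $I_n$ be the left or right closed third of $I_{n-1}$, chosen not to contain $\langle\zeta_n,e\rangle$. During stage $k$, take

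$$Z_n=\{z\in L_k:\langle z,e\rangle\in I_n\},$$

where the $L_k$ are decreasing closed affine subspaces with $L_k+\mathbb Re=L_k$. Write $b$ for the common point of the intervals. If stage $k$ continues forever, the run is a run on a problem (15) with

$$\Omega=\{z\in L_k:\langle z,e\rangle=b\}.\tag{16}$$

**Theorem 3.** *Suppose that a deterministic algorithm satisfies one of the following conditions.*

(a) *It converges in norm to $P_\Omega0$ on every problem (15).*

(b) *It is a span algorithm and converges weakly to a solution on every problem (15).*

*Then its iterates diverge almost everywhere on some problem (15). In particular, this holds for the algorithm of [9].*

*Proof.* Remove the first term of the series in Lemma 1(iii). We obtain an orthonormal sequence $e,\phi_1,\phi_2,\dots$ and $\{c_i\}\in\ell^2$ such that $f_k=\sum_{i\le k}c_i\phi_i$ diverges almost everywhere. Take $I_0=[0,1]$ and

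$$L_k=\{z:\langle z,\phi_i\rangle=c_i,\ 1\le i\le k\}.$$

End stage $k$ at its first step $n$ for which

$$\|z_{n+1}-f_k-b_ke\|\le2^{-k}\quad\text{for some }b_k\in I_n,\tag{17}$$

and put $m_k=n+1$.

Suppose that stage $k$ never ends. The point of (16) nearest to $0$ is $f_k+be$. In case (a), the iterates converge to it in norm.

In case (b), let $\mathcal V_k=\operatorname{span}\{e,\phi_1,\dots,\phi_k\}$. Every $E_n$ is invariant under translations by $\mathcal V_k^\perp\times\{0\}$. By induction, all outputs and the $\mathcal H_1$-components of all queries and answers lie in $\mathcal V_k$. The only solution in this finite-dimensional space is $f_k+be$, so again the iterates converge to it in norm. In both cases (17) eventually holds, a contradiction.

Thus every stage ends. The point $\sum_ic_i\phi_i+be$ belongs to all $Z_n$, so the whole run comes from one problem (15). By (17), $\sum_k\|z_{m_k}-f_k-b_ke\|<\infty$, and hence $z_{m_k}-f_k-b_ke\to0$ almost everywhere. Since $b_k\to b$, the sequence $\{z_{m_k}\}$ diverges almost everywhere. □

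**Theorem 4.** *Let $\Phi$ be a path functional and $0\le\kappa<\infty$. Suppose that, on every problem (15), a deterministic algorithm converges weakly to a solution and satisfies (14). Then $\kappa\ge\kappa(\Phi)$.*

*Proof.* Fix a simple real martingale $(M_2,\dots,M_N)$ with mean $a$, and fix $\delta>0$. Take $e=1$ and $I_0=[a,a+\delta]$. We build a copy of the martingale on $[0,1]$ in stages $k=2,\dots,N$, starting from the trivial partition $\mathcal P_1$.

At the start of stage $k$, the outputs $z_{m_2},\dots,z_{m_{k-1}}$ that ended the earlier stages are known. Refine $\mathcal P_{k-1}$ to a partition $\mathcal P_k$ in the proportions prescribed by the filtration of the martingale. By Lemma 1(v), we can arrange that each of these outputs has the same average on every new cell as on its parent.

Regard $M_k$ as a function constant on the cells of $\mathcal P_k$, and let $\mathbb E_k$ denote averaging over these cells. Put

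$$L_k=\{z:\mathbb E_kz=M_k+\langle z,e\rangle-a\}.$$

This closed affine subspace contains $M_k$ and is invariant under addition of constants. The subspaces decrease by the martingale property.

End stage $k$ at its first output $z_{m_k}$ with

$$\|\mathbb E_kz_{m_k}-M_k\|_\infty\le2\delta.\tag{18}$$

The stage must end. Otherwise, weak convergence to a point of (16) and the finite rank of $\mathbb E_k$ would give $\mathbb E_kz_n\to M_k+b-a$ uniformly, where $0\le b-a\le\delta$.

After stage $N$, keep $L_N$ forever. The resulting problem has the solution $M_N+b-a$, so $d(0,\Omega)\le\|M_N\|+\delta$. Our choice of partitions ensures that $\mathbb E_Nz_{m_k}=\mathbb E_kz_{m_k}$. Deleting terms in (14) and applying Jensen's inequality, we obtain

$$\kappa(\|M_N\|+\delta)^2\ge\int_0^1\Phi(0,z_{m_2},\dots,z_{m_N})\ge\int_0^1\Phi(0,\mathbb E_2z_{m_2},\dots,\mathbb E_Nz_{m_N}).$$

The law of the martingale does not depend on $\delta$, and $\Phi$ is uniformly continuous on bounded subsets of $\mathbb R^N$. Letting $\delta\to0$ and using (18) gives $\mathbb E\Phi(0,M_2,\dots,M_N)\le\kappa\,\mathbb EM_N^2$. □

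Theorems 2 and 4, together with Lemma 1(i) and (ii), give the following corollary.

**Corollary 2.** *For every path functional $\Phi$, the infimum of the constants in (14) attainable by deterministic algorithms that converge weakly to a solution on all problems (15) equals $\kappa(\Phi)$. The infimum is unchanged if convergence almost everywhere and in norm is required. In particular, no such algorithm satisfies (6) with a constant below $2$, and none satisfies (7) with $r=2$.*

## 5 | CONCLUSION

For solvable split common fixed point problems in closed subspaces of real $L^2$ spaces, demicontractivity and closedness at $0$ suffice for an explicit algorithm that converges almost everywhere as well as in norm. The algorithm keeps the two half-spaces of the hybrid method, allows any bounded inertial parameters, and does not use the operator norm. It stores $O(\log n)$ additional functions and gives up exact convergence to the nearest solution, as every deterministic algorithm with this pointwise guarantee must. For path functionals, the estimates that convergent deterministic algorithms can guarantee are exactly those valid for $L^2$ martingales, up to an arbitrarily small loss in the constant.
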